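# Nearly Tight Bandwidth Bounds for Time-Invariant Flows That Solve the Sylvester Equation on Any Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many real signals each link of a network must carry to solve $AX+XB=C$, when the $m\times m$ data are spread evenly over $n$ agents and each agent computes its own share of $X$. We consider time-invariant semialgebraic flows that converge from every initial state. For every connected graph $G$, every $\epsilon>0$ and $m\ge n^{c(\epsilon)}$, the least number of signals is $m^2/\Psi_\gamma(G)$ up to a factor $O(n^\epsilon)$. Here $\Psi_\gamma$ is an explicit multiway cut parameter, and $\gamma$ is a constant defined by block decompositions of matrix multiplication. It satisfies $2/\omega\le\gamma\le1$, where $\omega$ is the exponent of matrix multiplication. The answer is the same for exact, least squares and $l_1$-regularized solutions. On bounded-degree expanders, our flow needs only $m^2/n^{2/\omega-o(1)}$ states per agent. With one entry of each matrix per agent on such graphs, $n^{o(1)}$ signals per link suffice if and only if $\omega=2$.

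## I. Introduction

A main reason to distribute a computation is that each agent's burden should fall as the network grows. Continuous-time network flows are now available for linear equations, matrix equations and convex programs [1], [2]. For dense matrix equations, however, it is not known how small this burden can be.

Zeng, Liang, Hong and Chen [3] designed flows for $AXB=F$. Deng, Zeng and Hong [4] treated the Sylvester equation $AX+XB=C$, with $A$ divided by rows and $B,C$ by columns. Their flows reach exact, least squares and regularized solutions from arbitrary initial states. For $m\times m$ matrices, every agent stores and transmits $\Theta(m^2)$ numbers, as many as in the whole problem. The flow of [5] for this partition has $m^2(m+1)$ states per agent. Small states are possible on special two-layer networks with an agent for each entry of the coefficient matrix [6], which for the vectorized Sylvester equation means $m^4$ agents. Scalar messages are possible if the agents follow a common time-varying schedule [7].

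Related bounds come from other fields. Two-party lower bounds based on ranks of derivatives go back to Abelson [8], and the dimension of equilibrium messages was studied by Mount and Reiter [9]. On a complete network, matrices can be multiplied with about $m^2/n^{2/\omega}$ words per processor [10], [11], and matching lower bounds are known for fixed Strassen-like circuits [12]. Chen [13] showed that verifying a real matrix product has the same arithmetic exponent as computing it. These lower bounds concern two parties, fix the circuit, or count arithmetic operations.

Our objective is to find the number of signals per link that the Sylvester equation needs on an arbitrary graph, with no limit on local memory or arithmetic. We take square matrices, evenly distributed data, and time-invariant flows that converge from every initial state. The contributions are the following.

- We construct a flow for the three problems of [4], with the regularizer separable across agents. For each $\theta<2/\omega$ it uses $O((1+m^2/\Psi_\theta(G))\log^4n)$ signals per link. The same holds for each $\theta<\gamma$ once $m$ exceeds a power of $n$. The flow enforces a recursive multiplication circuit whose layout follows the cuts of $G$.
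- We prove that every semialgebraic flow needs $m^2/(129\Psi_\gamma(G))$ signals on some link. The flow may be nonlinear or discontinuous, and no convergence rate is assumed. The proof extracts an approximate decomposition of matrix multiplication from its equilibria.
- With one entry per agent on bounded-degree expanders, we show that semialgebraic flows with $n^{o(1)}$ signals per link exist exactly when $\omega=2$.

For example, take the partition of [4] with $n=m$ on a bounded-degree expander. With the recent bound $\omega\le9/4$ [14], the state of an agent drops from order $m^2$ to $m^{10/9+o(1)}$. We do not determine $\gamma$. On lattices of dimension at most eight its value is irrelevant, and our bounds match up to logarithmic factors at all sizes.

Section II collects preliminaries and Section III formulates the problem. Section IV constructs the flow, and Section V proves the lower bounds. Section VI gives a discussion and examples, and Section VII concludes.

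## II. Preliminaries

All spaces are real. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm. For a set $S$ of vertices of a graph, $\delta(S)$ is the number of edges leaving $S$.

Let $M_q(P,Y,Z)=\langle Z,PY\rangle$ be the trilinear form of $q\times q$ matrix multiplication. Up to a relabeling of coordinates, $M_q\otimes M_{q'}=M_{qq'}$.

**Definition 1.** A trilinear form has *size at most $b$* if it equals $T_0(Ux,Vy,Wz)$ for a trilinear form $T_0$ and linear maps $U,V,W$ into $\mathbb R^b$. A *$(q,p,b)$-scheme*, with $p\ge2$, writes $M_q$ as a sum of $p$ forms of size at most $b$. Its *exponent* is $\log(q^2/b)/\log p$. The supremum of the exponents of all schemes is denoted by $\gamma$.

Size bounds multiply under tensor products. Since $M_q$ depends on all $q^2$ coordinates of $P$, every scheme has $pb\ge q^2$. The least $p$ for $b=1$ is the rank of $M_q$. It lies between $q^\omega$ and $q^{\omega+o(1)}$, and $\omega$ is the same over $\mathbb R$ and $\mathbb C$ [15, Ch. 15]. Hence
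$$2/\omega\le\gamma\le1 .$$
The bound $\omega\le9/4$ [14] gives $\gamma\ge8/9$. We use it only to state numerical exponents.

**Definition 2.** For a connected graph $G$ with vertex set $\mathcal V$, $|\mathcal V|=n$, and $0<\theta\le1$, let
$$\Psi_\theta(G)=\min\ \frac{\big(\sum_{c=1}^k\delta(\mathcal V_c)^{1/\theta}\big)^{\theta}}{1-\max_c|\mathcal V_c|/n},\tag{1}$$
where the minimum is over partitions of $\mathcal V$ into $k\ge2$ nonempty sets $\mathcal V_1,\dots,\mathcal V_k$.

Partitions into two sets, and comparison of norms, give
$$\frac{|S|}{n}\le\frac{2\delta(S)}{\Psi_\theta}\quad(|S|\le n/2),\qquad \Psi_\theta\le\Psi_{\theta'}\le n^{\theta'-\theta}\Psi_\theta\quad(\theta\le\theta').\tag{2}$$

A family of sets is *laminar* if any two members are nested or disjoint.

**Lemma 1** (Räcke [16], with randomized rounding [17]). *Every connected graph on $n\ge2$ vertices has a laminar family $\mathcal H$ of nonempty vertex sets, containing all singletons and no set larger than $n/2$, with the following property. Let $D\ge1$, and take a list of vertex pairs of which each $S\in\mathcal H$ separates at most $D\delta(S)$. Then the pairs can be joined by paths so that each edge is used $O(D\log^3n)$ times.*

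The size restriction is obtained from Räcke's family by dropping $\mathcal V$ and replacing each remaining member larger than $n/2$ by its complement. This preserves the cuts and laminarity.

We use the following facts from semialgebraic geometry [18].

- Projections, limits and derivatives preserve semialgebraicity.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic set is a finite union of smooth semialgebraic submanifolds, and a semialgebraic function on an open set is smooth outside a set of lower dimension.
- A semialgebraic function of $\varepsilon>0$ has a convergent Puiseux expansion at $0$.

**Lemma 2.** *Let $\Omega$ be an open ball, and let $f(v,\varepsilon)$ be a bounded semialgebraic map on $\Omega\times(0,1)$. There is a smaller ball on which $f(\cdot,\varepsilon)$ is smooth for all small $\varepsilon$ and converges in $C^2$ as $\varepsilon\to0$.*

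*Proof.* By cylindrical decomposition, some piece of any finite semialgebraic partition of $\Omega\times(0,1)$ contains a box $\Omega'\times(0,\varepsilon_0)$ with $\Omega'$ a ball. We may therefore assume that $f$ is smooth, and that each component of $f$ and of its first and second $v$-derivatives is monotone in $\varepsilon$.

Their limits are semialgebraic. After shrinking the ball, each limit is continuous or identically $\pm\infty$. By Dini's theorem, the convergence is uniform on a smaller closed ball. By the mean value theorem, a derivative of a bounded family cannot tend uniformly to $\pm\infty$. Applying this twice shows that all the limits are finite. $\square$

## III. Problem Formulation

Let $A,B,C\in\mathbb R^{m\times m}$ and $\mathcal L(X)=AX+XB$. Consider
$$\min_X\ \tfrac12\|AX+XB-C\|^2+\alpha g(X).\tag{3}$$

**Assumption 1.** The graph $G$ is undirected and connected, with $n\ge2$ agents.

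**Assumption 2.** Each entry of $A$, $B$ and $C$ is held by exactly one agent. Every agent holds between $m^2/(2n)$ and $2m^2/n$ entries of each matrix.

Thus $n\le m^2$. For $n\le m$, the row and column partition of [4] with nearly equal blocks satisfies Assumption 2.

Agent $i$ must compute $X^{(i)}$, the entries of $X$ in the positions where it holds $C$. As in [4], there are two problems.

(I) *Least squares and exact solution case:* $\alpha=0$.

(II) *Regularization case:* $\alpha>0$ and $g(X)=\sum_ig_i(X^{(i)})$, with each $g_i$ finite and convex. The main example is the entrywise $l_1$ norm.

**Definition 3.** In a *flow*, agent $i$ has a finite-dimensional state $x_i$ that includes $X^{(i)}$, and it shows a fixed subvector $x_{i\to j}$ to each neighbor $j$. With $\xi_i$ denoting its data, it evolves by
$$\dot x_i\in\mathcal F_i\big(x_i,(x_{j\to i})_{j\in\mathcal N_i},\xi_i\big).\tag{4}$$
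The *bandwidth* is the maximum over links of $\dim x_{i\to j}+\dim x_{j\to i}$. The flow is *semialgebraic* if every $\mathcal F_i$ has a semialgebraic graph. It *solves* (3) for given data if trajectories exist from every initial state, and all of them converge to equilibria at which $X$ minimizes (3).

The maps $\mathcal F_i$ may depend on $G$ and on the positions held by the agents. Polynomial and rational terms, signs, saturations and pseudoinverses are all semialgebraic.

**Remark 1.** The lower bounds use only two consequences of this definition: an equilibrium exists, and $X$ is a minimizer at every equilibrium. They therefore also cover derivative feedback as in [4], and flows in which every agent computes all of $X$.

## IV. The Least Squares and Regularization Cases

### A. Optimization Model

In [4], auxiliary variables separate the products $AX$ and $XB$. Here we introduce one auxiliary variable, called a *register*, for each intermediate value of a recursive multiplication.

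Fix a $(q,p,b)$-scheme of exponent $\theta>0$, so that $q^2/b=p^\theta$. It can be written as
$$PY=\sum_{l=1}^pW_l^T\beta_l(U_lP,V_lY),\tag{5}$$
with $U_l,V_l,W_l:\mathbb R^{q\times q}\to\mathbb R^b$ linear and $\beta_l:\mathbb R^b\times\mathbb R^b\to\mathbb R^b$ bilinear.

*1) Division of the work.* View $\mathcal H\cup\{\mathcal V\}$ as a rooted tree, and give the edge above $S$ the capacity $\lceil\delta(S)^{1/\theta}\rceil$. Let $\Lambda$ be the value of a maximum flow from the root to the singletons. A minimal cut is a partition of $\mathcal V$ into members of $\mathcal H$, each of size at most $n/2$. By (1), and by the partition into singletons,
$$(\Psi_\theta/2)^{1/\theta}\le\Lambda\le n^{1+1/\theta}.\tag{6}$$
Let $h\ge0$ be the largest integer with $p^h\le\Lambda$ and $q^h\le m$. An integral tree flow of value $p^h$ gives integers $\nu_i\ge0$ with sum $p^h$ and
$$\sum_{i\in S}\nu_i\le\lceil\delta(S)^{1/\theta}\rceil\qquad(S\in\mathcal H).\tag{7}$$

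Call the words of length $h$ over $\{1,\dots,p\}$ *tasks*, and order them lexicographically. Order the agents so that each $S\in\mathcal H$ is consecutive. In this order, give agent $i$ the next $\nu_i$ tasks. Each $S\in\mathcal H$ then owns an interval of tasks.

*2) The circuit.* Let $m_0=\lceil m/q^h\rceil$ and $L=b^hm_0^2$. Pad the matrices with zeros to order $q^hm_0\le2m$. To each word $\sigma$ of length $j\le h$ attach a left, a right and a product array of registers. Each array is an element of
$$(\mathbb R^b)^{\otimes j}\otimes(\mathbb R^{q\times q})^{\otimes(h-j)}\otimes\mathbb R^{m_0\times m_0},$$
so it has $N_j=Lp^{\theta(h-j)}$ entries. The arrays are defined as follows.

- At the empty word, the left and right arrays are the two factors.
- The left and right arrays of $\sigma l$ are obtained from those of $\sigma$ by applying $U_l$ and $V_l$ to tensor factor $j+1$.
- At a task $l_1\cdots l_h$, the product array is obtained from the other two by the tensor product of $\beta_{l_1},\dots,\beta_{l_h}$ and $m_0\times m_0$ multiplication.
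- For $j<h$, the product array of $\sigma$ is the sum over $l$ of $W_l^T$ applied to factor $j+1$ of the product array of $\sigma l$.

By the tensor power of (5), the product array of the empty word is the matrix product.

The tasks that begin with $\sigma$ form an interval of length $p^{h-j}$, the *range* of $\sigma$. Counting from zero, place entry $k$ of each array of $\sigma$ at the owner of task $\lfloor kp^{h-j}/N_j\rfloor$ of this range.

Use two such circuits, for $AX$ and for $XB$. Their inputs are copied from registers kept by the holders of $A$, $B$ and $X^{(i)}$. The holder of an entry of $C$ also keeps the corresponding entry of $R$, defined as the sum of the two outputs.

*3) Routing.* A *wire* joins a register to each register in its defining formula. Route the wires between different agents along paths of $G$, minimizing the largest number of paths on an edge. Replace each routed wire by a chain of copy registers along its path. Now each register outside $X$ is either a copy of a register at a neighbor, or is defined from registers and data of its own agent.

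Let $a$ collect the registers derived from $A$ and $B$ alone. Their definitions read $a=Na+a_0$, where $N$ is nilpotent and $a_0$ contains the local entries of $A$ and $B$. Let $a^*$ be the solution.

Let $z$ collect the other registers, including $X$ and $R$. Their definitions read $H(a)z=0$, where $H$ is affine in $a$ and has one row for each of these registers outside $X$. Each $X$ extends uniquely to a solution of $H(a^*)z=0$, and this solution has $R=AX+XB$. Thus (3) is equivalent to
$$\min_z\ F(z)=\tfrac12\|R-C\|^2+\alpha g(X)\qquad\text{s.t. }H(a^*)z=0.\tag{8}$$

### B. Distributed Algorithm

Each row of $H$ has a multiplier, stored with the register that the row defines. Let $\mu$ collect the multipliers. We combine a filter for $a$ with the standard saddle-point dynamics of the augmented Lagrangian of (8); see, for example, [19].

**Algorithm 1.** From arbitrary $a(0)$, $z(0)$ and $\mu(0)$, run
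$$\begin{aligned}\dot a&=-a+Na+a_0,\\ \dot z&\in-\partial F(z)-H(a)^T\big(\mu+H(a)z\big),\\ \dot\mu&=H(a)z.\end{aligned}\tag{9}$$

Only the copy relations involve two agents. A copy in $a$ needs one signal on its link. A copy in $z$ needs three: the two registers and the multiplier. Hence (9) is a flow, with bandwidth at most three times the largest number of paths on an edge. In case (I) its right-hand side is a polynomial of degree at most three. It is also semialgebraic when $g$ is the $l_1$ norm.

**Theorem 1.** *Under Assumptions 1 and 2, suppose that (3) has a minimizer. Then the following hold for Algorithm 1.*

1. *Trajectories exist for all time and are bounded, and every equilibrium is Lyapunov stable.*
2. *Every trajectory converges to an equilibrium, at which $X$ minimizes (3).*
3. *In case (I), the convergence is exponential.*

A minimizer always exists in case (I) and for the $l_1$ norm.

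**Theorem 2.** *For each $\theta\in(0,\gamma)$ there are a scheme and constants $K,c$ with the following property. Under Assumptions 1 and 2, if $m\ge n^c$, then Algorithm 1 has bandwidth at most*
$$K\Big(1+\frac{m^2}{\Psi_\theta(G)}\Big)\log^4n.\tag{10}$$
*If $\theta<2/\omega$, the condition $m\ge n^c$ is not needed. On graphs of bounded degree, (10) also bounds the state dimension of each agent, with $K$ depending on the degree bound.*

### C. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Write $H=H(a^*)$, $y=(z,\mu)$ and $f(z)=F(z)+\frac12\|Hz\|^2$. First consider the limit system
$$\dot y\in-\mathcal A(y),\qquad\mathcal A(z,\mu)=\big(\partial f(z)+H^T\mu,\ -Hz\big).\tag{11}$$
The zeros of $\mathcal A$ are the primal-dual optimal pairs of (8). One such pair $y^*$ exists, because $F$ is finite and convex and the constraint is linear. For $v\in\mathcal A(y)$ and $v'\in\mathcal A(y')$,
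$$\langle v-v',y-y'\rangle\ge\|H(z-z')\|^2.\tag{12}$$
The right-hand sides of (9) and (11) are upper semicontinuous with nonempty compact convex values, so local solutions exist. By (12), the distance between two trajectories of (11) does not increase. These trajectories are therefore unique, bounded and global.

Let $\Gamma$ be the limit set of one of them. It is compact and forward invariant, and the distance to $y^*$ is constant on it. By (12), $Hz=0$ on $\Gamma$. Along a trajectory in $\Gamma$, the multiplier $\mu$ is thus constant, and $\dot z\in-\partial\psi(z)$ with $\psi(z)=f(z)+\langle\mu,Hz\rangle$.

For every $z'$ we have $\frac{d}{dt}\frac12\|z-z'\|^2\le\psi(z')-\psi(z)$, so $\liminf\psi(z(t))=\inf\psi$. Some cluster point of $z(t)$ therefore minimizes $\psi$, and so $\Gamma$ contains a zero of $\mathcal A$. The distance from the original trajectory to this zero does not increase. Hence that trajectory converges to it.

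Now return to (9). Since $N$ is nilpotent, $\|a(t)-a^*\|=O(e^{-t/2})\|a(0)-a^*\|$. Hence
$$\dot y\in-\mathcal A(y)+\Delta(t)y,\qquad\|\Delta(t)\|\le\kappa e^{-t/2},$$
where $\kappa\to0$ as $a(0)\to a^*$. For any trajectory $\hat y$ of (11), inequality (12) gives, almost everywhere,
$$\tfrac{d}{dt}\|y-\hat y\|\le\kappa e^{-t/2}\|y\|.\tag{13}$$
With $\hat y=y^*$, Gronwall's inequality yields
$$\|y(t)-y^*\|\le e^{2\kappa}\big(\|y(0)-y^*\|+2\kappa\|y^*\|\big).$$
The equilibria of (9) are the pairs $(a^*,y^*)$, so this proves part 1.

Let $\hat y_s$ be the trajectory of (11) that starts from $y(s)$ at time $s$. By (13), $\|y(t)-\hat y_s(t)\|=O(e^{-s/2})$, uniformly for $t\ge s$. Each $\hat y_s$ converges to a zero of $\mathcal A$, and the zeros form a closed set. Hence $y(t)$ is Cauchy and its limit is a zero. This proves part 2.

In case (I), system (11) is affine and all its trajectories converge. They therefore converge at some rate $e^{-\lambda t}$, uniformly over bounded sets of initial states. Taking $s=t/2$ gives $\|y(t)-y(\infty)\|=O(e^{-t/4}+e^{-\lambda t/2})$. $\square$

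*Proof of Theorem 2.* Choose a scheme of exponent at least $\theta$, with $b=1$ if $\theta<2/\omega$. By (2), we may replace $\theta$ by this exponent. Implied constants below depend only on the scheme. Put $D=1+m^2/\Psi_\theta$. By (6), $h=O(\log n)$.

We first show that $L=O(D)$. If $p^{h+1}>\Lambda$, this follows from $L\le4m^2/p^{\theta h}$ and (6). Otherwise $p^{h+1}\le\Lambda$ and $q^{h+1}>m$. By (6), this cannot happen when $m\ge n^c$ with $c=(1+1/\theta)\log_pq$. If it happens with $b=1$, then $L=m_0^2\le q^2$.

Fix $S\in\mathcal H$ and a word $\sigma$ of length $j$. Suppose that $S$ owns $\nu\ge1$ tasks in the range of $\sigma$. They are consecutive, and $\nu\le p^{h-j}$. The number of registers of one array of $\sigma$ placed in $S$ is therefore at most
$$\frac{\nu}{p^{h-j}}N_j+1\le\Big(\frac{\nu}{p^{h-j}}\Big)^{\theta}N_j+1=L\nu^\theta+1\le4L\delta(S),\tag{14}$$
where the last step uses (7). If $\nu=0$, there are none.

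We now count the wires separated by $S$.

- The wires of the bilinear step at a task stay within one agent.
- Each register lies on $O(1)$ wires between consecutive levels. A wire between $\sigma$ and a child $\sigma l$ can be separated only if $S$ owns some, but not all, of the range of $\sigma$. Since $S$ owns an interval, at most two words of each length have this property. By (14), these wires contribute $O((h+1)L\delta(S))$.
- The input and output wires with an end in $S$ number $O(m^2|S|/n+L\delta(S))$. By (2), this is $O(D\delta(S))$.

The total is $O(D\delta(S)\log n)$, and Lemma 1 gives (10).

If the degrees are bounded, then (7) gives each agent $O(1)$ tasks. It meets $O(h+1)$ arrays and holds $O(L)$ registers of each. It also holds $O(m^2/n)=O(D)$ input and output registers, and at most one copy for each path on an incident link. The multipliers at most double the count. $\square$

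## V. Lower Bounds

### A. Main Results

**Theorem 3.** *Under Assumptions 1 and 2, suppose that a semialgebraic flow solves (I) for all data in a nonempty open set, or solves (II) with the $l_1$ norm for all data. Then its bandwidth is at least $m^2/(129\,\Psi_\gamma(G))$.*

For a given graph and assignment of entries, let $w^*$ be the least bandwidth of a semialgebraic flow that solves (I) for all data.

**Corollary 1.** *For each $\epsilon>0$ there are $K$ and $c$ such that, under Assumptions 1 and 2 and for $m\ge n^c$,*
$$\frac{m^2}{129\,\Psi_\gamma(G)}\le w^*\le K n^\epsilon\frac{m^2}{\Psi_\gamma(G)}.$$
*The same bounds hold for $l_1$ regularization, and for flows that need only work when an exact solution exists.*

An *expander family* has bounded degrees and satisfies $\delta(S)\ge c_0|S|$ for $|S|\le n/2$, with $c_0>0$ fixed.

**Theorem 4.** *Let $G$ range over an expander family with $n=m^2$, and let each agent hold one entry of each matrix. Then, for some constant $c_1>0$,*
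$$c_1\,n^{\frac34(1-2/\omega)}\le w^*\le n^{1-2/\omega+o(1)}.$$
*In particular, $w^*=n^{o(1)}$ if and only if $\omega=2$.*

The bandwidth is at most twice the largest state dimension. On graphs of bounded degree, Corollary 1 and Theorem 4 therefore also describe the least state dimension, up to constants.

### B. From Equilibria to Matrix Multiplication

The equilibrium conditions may be nonsmooth or degenerate, so they cannot be differentiated directly. We replace them by a nondegenerate penalized problem with the same locality. Second derivatives then yield a trilinear form, in the spirit of Strassen's elimination of divisions [15].

**Lemma 3.** *Let a flow as in Theorem 3 have bandwidth $w$.*

1. *For every partition $\mathcal V_1,\dots,\mathcal V_k$ of $\mathcal V$, the form $M_m$ is a limit of sums $T_1+\dots+T_k$ in which $T_c$ has size at most $w\delta(\mathcal V_c)+8m^2|\mathcal V_c|/n$.*
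2. *If $|S|\le n/2$, then $w\delta(S)\ge m^2|S|/(16n)$.*

*Proof.* Write $\xi=(A,B,C)$. There is an open ball $\Omega$ of data on which $\mathcal L$ is invertible, equilibria exist, and every equilibrium has
$$X=X(\xi):=\mathcal L^{-1}C-\alpha(\mathcal L^T\mathcal L)^{-1}\mathbf 1,\tag{15}$$
where $\mathbf 1$ is the matrix of ones. In case (I), this holds because $\mathcal L$ is invertible on a dense open set. In the $l_1$ case, choose $\Omega$ so that (15) has positive entries. It is then the unique minimizer.

*Step 1: Smooth local constraints.* Fix the partition. Let $u$ list the entries of $X$ and, as separate coordinates, the signals on links between different parts. Let $\pi_c(u,\xi)$ select the data and outputs of $\mathcal V_c$ and the signals on links leaving it. It has at most $w\delta(\mathcal V_c)+8m^2|\mathcal V_c|/n$ coordinates.

Let $E_c$ be the set of values of $\pi_c$ that are compatible with $0\in\mathcal F_i$ for all $i\in\mathcal V_c$. This set is semialgebraic. A vector $u$ comes from an equilibrium for $\xi$ exactly when $\pi_c(u,\xi)\in E_c$ for every $c$.

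Choose such a vector $u_0(\xi)$ semialgebraically. After shrinking $\Omega$, the map $u_0$ is continuous, and each $\pi_c(u_0(\xi),\xi)$ stays in one smooth semialgebraic submanifold contained in $E_c$. Fix $\bar\xi\in\Omega$ and put $\bar u=u_0(\bar\xi)$. Near $\pi_c(\bar u,\bar\xi)$, let $\phi_c$ be the sum of the squares of smooth semialgebraic local equations of that submanifold. Set $\phi=\sum_c\phi_c\circ\pi_c$.

For a small $\rho>0$ and a smaller ball $\Omega$ around $\bar\xi$, the function $\phi\ge0$ is smooth for $\|u-\bar u\|\le\rho$ and $\xi\in\Omega$. On this domain,
$$\|u_0(\xi)-\bar u\|<\rho/4,\qquad\phi(u_0(\xi),\xi)=0,\qquad\phi(u,\xi)=0\ \Rightarrow\ X=X(\xi).\tag{16}$$

*Step 2: Penalization.* For $\|v-\bar u\|<\rho/4$ and $\varepsilon\in(0,1)$, choose semialgebraically a minimizer $u_\varepsilon(\xi,v)$ of
$$\phi(u,\xi)/\varepsilon+\tfrac12\|u-v\|^2\qquad\text{over }\|u-\bar u\|\le\rho.$$
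Comparison with $u_0(\xi)$ gives $\|u_\varepsilon-v\|<\rho/2$ and $\phi(u_\varepsilon,\xi)\le\varepsilon\rho^2/8$. The minimizer is thus interior, and
$$\nabla_u\phi(u_\varepsilon,\xi)/\varepsilon+u_\varepsilon-v=0.\tag{17}$$
By (16), the $X$-part $X_\varepsilon$ of $u_\varepsilon$ tends to $X(\xi)$.

By Lemma 2, we can fix $(\xi,v)$ near which $u_\varepsilon$ is smooth for small $\varepsilon$ and $X_\varepsilon\to X$ in $C^2$. Put $J=I+\nabla^2_{uu}\phi(u_\varepsilon,\xi)/\varepsilon$. Differentiating (17) in $v$ gives $J\,\partial_vu_\varepsilon=I$. Hence the symmetric matrix $J$ is invertible.

*Step 3: Proof of part 1.* Take data directions $\xi'=(P,0,0)$ and $\xi''=(0,0,Y)$, and a matrix $Z$. Define
$$\eta'=(\partial_{\xi'}u_\varepsilon,\xi'),\qquad\eta''=(\partial_{\xi''}u_\varepsilon,\xi''),\qquad\zeta=\big(J^{-1}(Z,0),\,0\big).$$
These vectors are linear in $P$, $Y$ and $Z$, respectively. Differentiating (17) twice and pairing with $J^{-1}(Z,0)$ gives
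$$\langle Z,\partial_{\xi'}\partial_{\xi''}X_\varepsilon\rangle=-\frac1\varepsilon\sum_{c=1}^k\nabla^3\phi_c\,[\pi_c\eta',\pi_c\eta'',\pi_c\zeta].\tag{18}$$
The size of term $c$ is at most the number of coordinates of $\pi_c$. By (15), the left side tends to
$$-\big\langle Z,\mathcal L^{-1}(P\,\mathcal L^{-1}Y)\big\rangle=M_m\big(P,\mathcal L^{-1}Y,-\mathcal L^{-T}Z\big).$$
An invertible change of the variables $Y$ and $Z$ proves part 1.

*Step 4: Proof of part 2.* Let $S$ be nonempty, and let $Q$ be the set of positions where $S$ holds $C$. Let $\mathcal L[Q^c,Q]$ be the block of $\mathcal L$ with rows in $Q^c$ and columns in $Q$. Its largest rank $r$ over all $(A,B)$ is attained on a dense open set. Shrink $\Omega$ into this set, and apply Steps 1 and 2 to the partition $\{S,\mathcal V\setminus S\}$.

Write $u=(X_1,X_2,s)$, where $X_1$ is the output of $S$ and $s$ lists the signals, so that $\dim s\le w\delta(S)$. The rows of $J$ indexed by $X_2$ have the form $[\,0\ \ J_{22}\ \ J_{2s}\,]$ and are linearly independent. If only the data of $S$ vary, then (17) gives
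$$J_{22}\,\partial X_2+J_{2s}\,\partial s=0.$$
The solutions form a space of dimension $\dim s$. So the derivative of $X_2$ in the data of $S$ has rank at most $w\delta(S)$. In the limit, $\operatorname{rank}\mathcal L^{-1}[Q^c,Q]\le w\delta(S)$.

The map $\mathcal L$ sends the kernel of $\mathcal L[Q^c,Q]$ bijectively onto that of $\mathcal L^{-1}[Q^c,Q]$. Hence $r\le w\delta(S)$.

It remains to bound $r$. For a row or column $\ell$ of an $m\times m$ matrix, let $k_\ell$ count its positions in $Q$. Taking $B=0$, and $A$ with all minors nonzero, shows that $r$ is at least the sum of $\min(k_\ell,m-k_\ell)$ over columns. By symmetry, the same holds for rows.

If $(i,j)\in Q$ and $(i',j')\notin Q$, then the corner $(i',j)$ forms, with one of these two positions, a pair in a single row or column that $Q$ separates. Each such pair arises at most $m$ times. Therefore
$$|Q||Q^c|\le m\sum_\ell k_\ell(m-k_\ell)\le m^2\sum_\ell\min(k_\ell,m-k_\ell)\le2m^2r.$$
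Assumption 2 gives $|Q|\ge m^2|S|/(2n)$ and $|Q^c|\ge m^2/4$, which proves part 2. $\square$

Lemma 3 produces approximate decompositions with unequal sizes. The next lemma shows that these do no better than schemes. Its proof uses Bini's interpolation argument [20] and the stopping rule of Tunstall codes [21]. Part 2 rests on an observation of Strassen [22].

**Lemma 4.** *Suppose that $M_q$ is a limit of sums $T_1+\dots+T_k$, with $T_c$ of size at most $b_c$ and $b_c\ge1$. Then*

1. $\big(\sum_cb_c^{1/\gamma}\big)^\gamma\ge q^2$;
2. $q^\omega\le k\,(\max_cb_c)^{2\omega/3}$.

*Proof.* The sums form the image of a polynomial map, whose parameters are the linear maps and the forms $T_0$ in Definition 1. For each $\varepsilon>0$, choose semialgebraically parameters with error less than $\varepsilon$. Expand them in Puiseux series, replace $\varepsilon$ by a power, and truncate at a sufficiently high order. We obtain a Laurent polynomial
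$$T(\varepsilon)=\sum_cT_c(\varepsilon)=M_q+O(\varepsilon),$$
with $T_c(\varepsilon)$ of size at most $b_c$ for $\varepsilon\ne0$. Thus $T(\varepsilon)$ is a polynomial, say of degree $e$. By interpolation, for every $h$,
$$M_{q^h}\ \text{ is a linear combination of }eh+1\text{ forms }T(\varepsilon)^{\otimes h}\text{ with }\varepsilon\ne0.\tag{19}$$

Suppose that part 1 fails, and put $\rho_c=b_c/q^2$. Then all $\rho_c<1$, and $\sum_c\rho_c^\tau\le1$ for some $\tau\in(0,1/\gamma)$. Give a word $c_1\cdots c_j$ the weight $\rho_{c_1}\cdots\rho_{c_j}$.

For $\eta\in(0,1)$, let $\mathcal W$ consist of the words of weight at most $\eta$ whose proper prefixes all have weight greater than $\eta$. For $h=\lceil\log\eta/\log\max_c\rho_c\rceil$, every word of length $h$ has exactly one prefix in $\mathcal W$.

Since $\mathcal W$ is prefix-free, the $\tau$-th powers of its weights sum to at most one. Each weight exceeds $\eta\min_c\rho_c$, so $|\mathcal W|=O(\eta^{-\tau})$. Moreover,
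$$T(\varepsilon)^{\otimes h}=\sum_{c_1\cdots c_j\in\mathcal W}T_{c_1}(\varepsilon)\otimes\dots\otimes T_{c_j}(\varepsilon)\otimes T(\varepsilon)^{\otimes(h-j)},$$
and each term has size at most $\eta q^{2h}$. By (19), $M_{q^h}$ has a scheme with $O(\eta^{-\tau}\log(1/\eta))$ terms of this size. Letting $\eta\to0$ gives $\gamma\ge1/\tau$, a contradiction.

For part 2, a form of size at most $b$ can be written as $\sum_{i,j\le b}x_iy_jz_{ij}$, with $x_i,y_j,z_{ij}$ linear in the three arguments. It is thus obtained by linear substitutions from the product of a $b\times1$ and a $1\times b$ matrix. Apply this to three such forms, with a different argument in the role of $z$ each time. Their tensor product is then obtained by linear substitutions from $M_{b^2}$.

Now let $b=\max_cb_c$. By (19), $M_{q^h}$ is a sum of $(eh+1)k^h$ forms of size at most $b^h$. Taking its tensor cube and comparing ranks gives
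$$q^{3h\omega}\le\big((eh+1)k^h\big)^3\,b^{2h(\omega+o(1))}.$$
Take $3h$-th roots and let $h\to\infty$. $\square$

### C. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Take a partition attaining (1), and let $\Sigma$ be the numerator there.

Suppose that some part has more than $n/2$ agents, and let $S$ be its complement. Then $\delta(S)\le\Sigma$, and part 2 of Lemma 3 gives
$$w\ge\frac{m^2|S|}{16n\Sigma}=\frac{m^2}{16\Psi_\gamma}.$$

Otherwise, part 2 of Lemma 3 applies to every part. The sizes in part 1 of that lemma are then at most $129\,w\delta(\mathcal V_c)$. Part 1 of Lemma 4 gives $m^2\le129\,w\Sigma\le129\,w\Psi_\gamma$. $\square$

*Proof of Corollary 1.* We may assume $\epsilon<\gamma$. Apply Theorems 1 and 2 with $\theta=\gamma-\epsilon/2$, and use (2). Take $c\ge1$, so that $\Psi_\gamma\le2n^2\le2m^2$ and the additive term in (10) is absorbed. The lower bounds follow from Theorem 3, since exact solutions exist on an open set of data. $\square$

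*Proof of Theorem 4.* Apply Lemma 3 to the partition into singletons. The sizes are $O(w^*)$, so part 2 of Lemma 4 gives $n^{\omega/2}\le n\cdot O(w^*)^{2\omega/3}$. This is the lower bound.

If all parts in (1) have at most $n/2$ agents, then $\sum_c\delta(\mathcal V_c)^{1/\theta}\ge\sum_c\delta(\mathcal V_c)\ge c_0n$. If one part is larger, the quotient in (1) is at least $c_0n$. Hence $\Psi_\theta=\Omega(n^\theta)$. Theorems 1 and 2, for $\theta$ arbitrarily close to $2/\omega$, give the upper bound. $\square$

## VI. Discussions and Examples

Algorithm 1 is nonlinear even though the equation is linear. For the partition of [4] on graphs of bounded degree, this is necessary for any reduction in the order of the bandwidth.

Call a flow *linear* if each $\mathcal F_i$ is a linear function of $x_i$, the incoming signals and the local entries of $C$. Its coefficients may depend arbitrarily on the local entries of $A$ and $B$. The exact and least squares flows of [4] are linear.

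**Proposition 1.** *Under Assumptions 1 and 2, let a linear flow of bandwidth $w$ solve (I) for all data. If agent $i$ holds a full row of $A$, then $w\deg(i)\ge(1-4/n)m^2$.*

*Proof.* Fix $A,B$ with $\mathcal L$ invertible, and choose an equilibrium that depends linearly on $C$. Require that the signals on the links of $i$ vanish, together with its entries of $C$ and $X$. These are at most $w\deg(i)+4m^2/n$ linear conditions on $C$.

If this number is less than $m^2$, some $C\ne0$ satisfies them. Replace $x_i$ by zero. The resulting state has the same $X\ne0$, and it remains an equilibrium when agent $i$ changes its row of $A$. Hence $PX=0$ for all small $P$ supported on that row. This forces $X=0$, a contradiction. $\square$

**Example 1.** Consider graphs of bounded degree with $\delta(S)=\Omega(|S|^\chi)$ for $|S|\le n/2$, where $0\le\chi\le1$, and with a balanced cut of $O(n^\chi)$ edges. Then
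$$\Psi_\theta=\Theta\big(n^{\min(\theta,\chi)}\big).$$
The upper bound comes from the singletons and from the balanced cut. For the lower bound, use $\sum_c|\mathcal V_c|^{\chi/\theta}\ge n^{\min(1,\chi/\theta)}$ when no part exceeds $n/2$. Otherwise the quotient in (1) is at least $n\delta(S)/|S|=\Omega(n^\chi)$, where $S$ is the complement of the large part.

Expanders have $\chi=1$, and cubic lattices of dimension $d$ have $\chi=1-1/d$ [23]. If $1-1/d<2/\omega$, then Theorems 2 and 3 give, for all $n\le m^2$,
$$\Omega\big(m^2/n^{1-1/d}\big)\le w^*\le O\big(m^2\log^4n/n^{1-1/d}\big).$$
This covers $d\le8$ by [14]. Strassen's seven-product scheme already covers $d\le3$.

**Example 2.** In the complete graph, $\delta(S)=|S|(n-|S|)$. The same argument gives $\Psi_\theta=\Theta(n^{1+\theta})$.

Table I compares the bounds for the partition of [4] with nearly equal blocks. The flows of [4] have bandwidth $\Theta(m^2)$ in every row.

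**Table I.** Bandwidth for $n\le m$, omitting factors $n^{o(1)}$.

| Graph | Lower bound | Algorithm 1 |
|---|---|---|
| Path | $m^2$ | $m^2$ |
| Lattice, $d\le8$ | $m^2/n^{1-1/d}$ | $m^2/n^{1-1/d}$ |
| Expander | $m^2/n^{\gamma}$ | $m^2/n^{2/\omega}$ |
| Complete graph | $m^2/n^{1+\gamma}$ | $m^2/n^{1+2/\omega}$ |

In the last two rows, $2/\omega$ can be replaced by $\gamma-\epsilon$ when $m\ge n^{c(\epsilon)}$.

The reduction in bandwidth has costs. Unlike the flows of [4], Algorithm 1 is wired using knowledge of $G$, transmits linear combinations of entries of $A$ and $B$, and leaves each agent with only its share of $X$. We have not estimated how its exponential rate depends on $m$ and $n$.

## VII. Conclusions

For square Sylvester equations with evenly distributed data, we have bounded the bandwidth of time-invariant semialgebraic flows that converge from every initial state. On every connected graph, and for $m\ge n^{c(\epsilon)}$, the optimum is $m^2/\Psi_\gamma(G)$ up to a factor $O(n^\epsilon)$. It is the same for exact, least squares and $l_1$-regularized solutions. The value of $\gamma$ within $[2/\omega,1]$ is not determined here, and it is a question about matrix multiplication alone. The best convergence rate at the optimal bandwidth also remains to be found.
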